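\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\large\bf A Frobenius-Norm Threshold for Functional Measurement Error\\ in Functional Regression}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent{\it Abstract:}
The conditional-score correction for functional measurement error has been studied under three conditions: the number of basis coefficients grows slowly, the error is small relative to the design, and the error covariance has bounded Frobenius norm. We determine how far these can be relaxed when a slope estimate is judged by its prediction loss on the true covariate. We consider linear and logistic regression with a slope in the unit ball and a random covariate whose squared norm is at most $m$ and whose second moment matrix is at most the identity. The error is Gaussian, with a known covariance whose eigenvalues are at most one. Let $D$ be the squared Frobenius norm of this covariance. For a fixed error process with bounded $D$, the first two conditions can be dropped, and we find the minimax rate, which lies between $n^{-1/2}$ and $n^{-2/5}$. In general, uniformly consistent estimation is possible if and only if $D\le n^{1+o(1)}$. Beyond this threshold the limiting risk for a Gaussian response is a step function: it equals $1/(2k+1)^2$ when $D^{k-1}/n^k\to0$, $D^k/n^{k+1}\to\infty$ and $m\ge k+1$. The lower bound comes from an explicit example in which the sign of one coefficient is hidden behind a chain of $k$ mismeasured directions.
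\end{quotation}

\section{Introduction}

Error in a covariate biases the estimated slope, and many corrections exist for covariates of fixed dimension (Carroll et al., 2006). For a functional covariate, early work placed uncorrelated errors at the sampling points (Cardot et al., 2007), and Chakraborty \& Panaretos (2017) allowed an error process with short-range dependence. Jadhav \& Ma (2018) treated a Gaussian error process with a general covariance, for a binary or normal response. They keep $p_n$ coefficients in the eigenbasis of the error and apply the conditional score of Stefanski \& Carroll (1987). Their theorems place a root of the score within $O_p(\sqrt{p_n/n})$ of the true slope. Besides bounds on the slope and the covariate, they assume that $p_n^4/n\to0$ or $p_n^3/n\to0$, that the error is small compared with the least eigenvalue of the design, and that the error covariance $\Omega$ has bounded Frobenius norm. The second condition is severe. For a normal response it bounds the largest error eigenvalue by the sum of the least error eigenvalue and the least design eigenvalue. Under the other assumptions both of these tend to zero as $p_n\to\infty$, so every fixed nonzero error process is excluded. Without a condition of this kind the slope cannot be recovered uniformly in Euclidean norm, and the natural criterion is the prediction loss on the true covariate.

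To our knowledge, it has not been determined how much error can be tolerated under this loss. The bounds of Loh \& Wainwright (2012) rely on sparsity. Those of Cesa-Bianchi, Shalev-Shwartz \& Shamir (2011) do not, but they grow with the trace of $\Omega$. Dang, Patil \& Rinaldo (2026) obtain minimax rates for isotropic errors of vanishing variance when $p_n$ is proportional to $n$. Their target is different, namely the regression on the contaminated covariate.

We show that consistency depends only on $D$, the squared Frobenius norm of $\Omega$, provided that the slope, the covariate and the eigenvalues of $\Omega$ are bounded and $\Omega$ is known. The first two conditions of Jadhav \& Ma can be dropped. For both responses, the third can be weakened to $D\le n^{1+o(1)}$ and no further. For a normal response and a large enough bound on the covariate, we also find the exact limit of the minimax risk beyond this threshold. It jumps at each of the orders $D=n^2,n^{3/2},n^{4/3},\dots$.

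The closest results in form concern the estimation of a residual variance without measurement error. Verzelen \& Gassiat (2018) proved an impossibility result for that problem when the design covariance is unknown. Kong \& Valiant (2018) showed that the attainable error is of order $k^{-2}$ when $n$ is about $p^{1-1/k}$, with unspecified constants in the lower bound. We borrow their combination of unbiased moment estimates with polynomial approximation. The constant $(2k+1)^{-2}$, and the tridiagonal structure of our example, are familiar from the complexity theory of iterative methods (Nemirovsky, 1992). We turn that structure into a bound for all estimates by means of the information-percolation inequality of Polyanskiy \& Wu (2020) and Abbe \& Boix-Adser\`a (2020). Our estimates also use the complex noise device of Stefanski (1989) and, like those of Cesa-Bianchi et al.\ (2011), unbiased estimates of gradients.

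\section{Methods}

Like Jadhav \& Ma (2018), we work with a sequence of truncated models in the eigenbasis of the error covariance. The dimension $p=p_n$ is finite but otherwise arbitrary. We observe $n$ independent copies of $(Y,W)$, where
\[
W=X+U\in\mathbb R^p,\qquad U\sim N(0,\Omega),\qquad \Omega=\mathrm{diag}(\lambda_1,\dots,\lambda_p),
\]
and $U$ is independent of $(X,Y)$. The eigenvalues $1\ge\lambda_1\ge\dots\ge\lambda_p>0$ are known and may depend on $n$. The response has mean $\mu(X'\beta)$ given $X$. It is either binary with $\mu(t)=F(t)=1/(1+e^{-t})$, or Gaussian with $\mu(t)=t$ and variance one. We omit the intercept and take $X$ to be random, with an unknown law. Fix $m\ge1$.

\begin{assumption}\label{a1}
$\|\beta\|\le1$.
\end{assumption}

\begin{assumption}\label{a2}
$\|X\|^2\le m$ almost surely, and $\Sigma=E(XX')\preceq I$.
\end{assumption}

A \emph{model} is a slope and a law of $X$ satisfying these assumptions. Write $\|u\|_A^2=u'Au$. The loss of a vector $b$ is
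\[
L(b)=E\{\mu(X'b)-\mu(X'\beta)\}^2,
\]
which is $\|b-\beta\|_\Sigma^2$ for a Gaussian response. Fix $0<\epsilon\le1/4$. The minimax risk $R_n$ is the infimum of the numbers $t$ for which some estimate $\hat\beta$, possibly randomized, satisfies $P\{L(\hat\beta)>t\}\le\epsilon$ in every model. The estimate $0$ shows that $R_n\le1$. Positive constants $c,C$ depend only on $m$, $\epsilon$ and any integers that are declared fixed. For $n\ge3$ put
\[
D=\sum_{l\le p}\lambda_l^2,\qquad \Lambda_d=\sum_{l\le\min(d,p)}\lambda_l,\qquad d_n=\max\{d\in\mathbb N:d^2(1+\Lambda_d)\le n\}.
\]
Note that $1\le d_n\le\sqrt n$.

Our main lower bounds come from the following example. Let $v_1,\dots,v_{k+1}$ be orthonormal and let $z_0,\dots,z_k$ be independent uniform signs. Let $a_1=1/\sqrt2$ and $a_j=1/2$ for $j\ge2$. For $\theta>0$ define
\begin{equation}\label{chain}
\begin{split}
X&=\sqrt\theta\Big\{\sum_{j=1}^k\Big(a_jz_{j-1}-\frac{z_j}2\Big)v_j+\frac{z_k}{\sqrt2}\,v_{k+1}\Big\},\\
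\beta&=\frac{\sqrt2(v_1+\dots+v_k)+v_{k+1}}{\sqrt{2k+1}}.
\end{split}
\end{equation}
The sum in $X'\beta$ telescopes, so the response depends only on $z_0$. We take $v_{k+1}=\pm e_1$, where $e_l$ is the $l$th coordinate vector, and spread $v_1,\dots,v_k$ at random over the other coordinates. To learn the sign of $\beta_1$, one has to relate $z_k$ to $z_0$ through all $k$ unknown directions. For fixed $k$ and $\theta$, each direction multiplies the available information by at most a constant times $n/D$. The sample therefore carries information $O\{n(n/D)^k\}$ about the sign.

Our first upper bound uses the score
\[
\psi(b)=rW+\kappa\,\Omega b.
\]
For a Gaussian response, $r=Y-W'b$ and $\kappa=1$. For a binary response, $r=Y-F(S)$ and $\kappa=F'(S)$, where
\[
S=W'b+(Y-\tfrac12)\tau^2+(\tau^2-b'\Omega b)_+^{1/2}Z.
\]
Here $Z$ is a simulated standard normal variable, and $\tau^2=27/\epsilon$ throughout. With $b'\Omega b$ in place of $\tau^2$, the binary residual $r$ would be that of the conditional score. Raising the error variance of the index to a constant makes $-E\psi$ the gradient of a convex function on the set $b'\Omega b\le\tau^2$. Given an integer $d\ge1$, we make one pass through the data:
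\begin{equation}\label{sgd}
b_0=0,\qquad b_i=b_{i-1}+\frac dn\,\psi_i(b_{i-1}),\qquad \bar b=\frac1n\sum_{i=1}^nb_{i-1}.
\end{equation}

\begin{theorem}\label{rate}
For either response, every $n\ge3$ and every $\Omega$ as above,
\[
c\sqrt{\lambda_1}\left\{\frac1{d_n}+\frac{\min(1,\sqrt{D/n})}{(\log n)^3}\right\}\le R_n\le C\left\{\frac1{d_n}+\sqrt{\frac Dn}\right\}.
\]
In particular, if $D$ is bounded and $\lambda_1$ is bounded away from zero, then $R_n\asymp1/d_n$ for every sequence $p_n$.
\end{theorem}

\begin{proof}
Take $d=\lfloor c_1\min(d_n,\sqrt{n/D})\rfloor$ with $c_1$ small. If $d\ge1$, Proposition \ref{pass} gives the upper bound. If $d=0$, it follows from $R_n\le1$.

Proposition \ref{cube} gives the first term of the lower bound. For the second, let $k=\lceil\log_2(25n)\rceil$. If $D<2(k+1)$, the second term in braces is at most $Cn^{-1/2}\le C/d_n$, and we are done. Otherwise apply Proposition \ref{hidden} with
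\[
\theta=\min\big\{1/(k+1),\sqrt{D/(16kn)}\big\}.
\]
There $\rho\le1/2$ and $n\rho^k\le1/25$, so the probability in that proposition is at least $3/10>\epsilon$. Proposition \ref{compare} then gives $R_n\ge c\theta/(2k+1)^2$, with $c$ independent of $k$.
\end{proof}

The upper bound in Theorem \ref{rate} is uninformative once $D\ge n$. In that range we use unbiased estimates of polynomial functions of the moments of $(X,Y)$. Simulate independent $U_i^*\sim N(0,\Omega)$ and put $\widetilde W_i=W_i+\sqrt{-1}\,U_i^*$. Given a batch $B$ of $N$ observations and vectors $\hat u_1,\dots,\hat u_q$, define
\begin{equation}\label{poly}
\hat w=\mathrm{Re}\ \frac1N\sum_{i\in B}\widetilde W_i\prod_{j=1}^q\widetilde W_i'\hat u_j,
\end{equation}
where the prime denotes transposition without conjugation.

Call $\hat u$ a \emph{$(u,\delta)$-estimate} if $E\hat u=u$ and $\mathrm{Cov}(\hat u)\preceq\delta(\Omega+A)$ for some $A\succeq0$ with $\mathrm{tr}A\le1$. Such an estimate satisfies
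\begin{equation}\label{small}
E\|\hat u-u\|_\Sigma^2\le2m\delta.
\end{equation}
A fixed linear combination of such estimates is again one, with $\delta$ multiplied by a constant. Since $E(Y^2WW')\preceq(1+m)(\Sigma+\Omega)$, the batch mean of $Y_iW_i$ is an $(E(YX),C/N)$-estimate.

\subsection{Binary Response}

\begin{theorem}\label{threshold}
For a binary response, $R_n\to0$ if and only if
\begin{equation}\label{cond}
\limsup_{n\to\infty}\frac{\log D}{\log n}\le1.
\end{equation}
\end{theorem}

\begin{proof}
If \eqref{cond} fails, there is a fixed $k$ such that $D^k/n^{k+1}\to\infty$ along a subsequence. Propositions \ref{hidden} and \ref{compare}, with $\theta=1/(k+1)$, bound $R_n$ away from zero along that subsequence.

Now assume \eqref{cond} and fix an integer $J\ge1$. The function $\ell(b)=E\{\log(1+e^{X'b})-YX'b\}$ is convex, has Hessian at most $I$, and is minimized at $\beta$. Consider the gradient iteration
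\[
u_0=0,\qquad u_{j+1}=u_j+E(YX)-E\{XF(X'u_j)\}.
\]
The iteration map is nonexpansive and fixes $\beta$, so $\|u_j\|\le2$. The standard bound for unit-step gradient descent on such a function is $\ell(u_J)-\ell(\beta)\le\|\beta\|^2/(2J)$ (Beck \& Teboulle, 2009, Theorem 3.1). Pinsker's inequality gives $L(u_J)\le1/(4J)$.

Choose a polynomial $F_J$, of degree $q\ge1$, within $J^{-2}$ of $F$ on $[-3\sqrt m,3\sqrt m]$. Let $\tilde u_j$ be the iterates with $F_J$ in place of $F$. Since $\Sigma\preceq I$, we have $\|E\{Xf(X)\}\|\le\{Ef(X)^2\}^{1/2}$ for every $f$. By induction, $\|\tilde u_j-u_j\|\le j/J^2$ and $\|\tilde u_j\|\le3$ for $j\le J$. As $L^{1/2}$ is $1$-Lipschitz in $\|\cdot\|_\Sigma$, it follows that $L(\tilde u_J)\le3/J$.

We claim that each $\tilde u_j$, $j\le J$, has a $(\tilde u_j,n^{-1+o(1)})$-estimate that uses a fixed number of batches of size $N\asymp n$. This is trivial for $j=0$. Given the claim for $j$, compute $q$ independent copies of the estimate from separate batches, and take one more batch. By \eqref{cond} and Proposition \ref{moment}, formula \eqref{poly} estimates each of $E\{X(X'\tilde u_j)^a\}$, $0\le a\le q$, with $\delta\le n^{-1+o(1)}$. The vector $\tilde u_{j+1}$ is a fixed linear combination of these, $\tilde u_j$ and $E(YX)$, which proves the claim.

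The total number of batches does not depend on $n$, and all bounds are uniform over models. By \eqref{small}, $\limsup R_n\le3/J$. Since $J$ is arbitrary, $R_n\to0$.
\end{proof}

\subsection{Gaussian Response}

Here the limit of the risk can be found exactly. Split the sample into batches $B_1,\dots,B_k$ of size $N=\lfloor n/k\rfloor$, and put
\[
\hat g_1=\frac1N\sum_{i\in B_1}Y_iW_i,\qquad \hat g_{j+1}=\frac1N\sum_{i\in B_{j+1}}(W_iW_i'-U_i^*U_i^{*\prime})\,\hat g_j.
\]
Let $T_{2k+1}$ be the Chebyshev polynomial of degree $2k+1$. It is odd and $T_{2k+1}'(0)=(-1)^k(2k+1)$. We can therefore define coefficients $\alpha_j$ and an estimate by
\begin{equation}\label{cheb}
1-\sum_{j=1}^k\alpha_jt^j=\frac{(-1)^kT_{2k+1}(\sqrt t)}{(2k+1)\sqrt t},\qquad \hat\beta^{(k)}=\sum_{j=1}^k\alpha_j\hat g_j.
\end{equation}
For example, $\hat\beta^{(1)}=\frac4{3n}\sum_iY_iW_i$.

\begin{theorem}\label{steps}
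Let the response be Gaussian and fix $k\ge1$.
\begin{enumerate}
\item[(a)] If $D^{k-1}/n^k\to0$, then $\limsup R_n\le(2k+1)^{-2}$, and $\hat\beta^{(k)}$ achieves this bound.
\item[(b)] If $D^k/n^{k+1}\to\infty$ and $m\ge k+1$, then $R_n\ge(2k+1)^{-2}$ for all large $n$.
\end{enumerate}
Under both sets of conditions, therefore,
\[
R_n\longrightarrow\frac1{(2k+1)^2}.
\]
Moreover, for every $m\ge1$, $R_n\to0$ if and only if \eqref{cond} holds.
\end{theorem}

\begin{proof}
The recursion for $\hat g_j$ is \eqref{poly} with $q=1$. Under the condition in (a), $(1+D/n)^{j-1}/n\to0$ for each $j\le k$. By Proposition \ref{moment} and induction, $\hat g_j$ is a $(\Sigma^j\beta,\,C(1+D/n)^{j-1}/n)$-estimate for large $n$. Thus $E\|\hat\beta^{(k)}-E\hat\beta^{(k)}\|_\Sigma^2\to0$ uniformly over models, by \eqref{small}. By \eqref{cheb},
\[
\|E\hat\beta^{(k)}-\beta\|_\Sigma^2\le\max_{0\le t\le1}\frac{T_{2k+1}(\sqrt t)^2}{(2k+1)^2}=\frac1{(2k+1)^2}.
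\]
This proves (a). Part (b) is Proposition \ref{hidden} with $\theta=1$, since then $n\rho^k=(8k)^kn^{k+1}/D^k\to0$.

If \eqref{cond} holds, then (a) applies for every $k$, so $R_n\to0$. If it fails, the first paragraph of the proof of Theorem \ref{threshold} applies unchanged.
\end{proof}

The obstruction in (b) is not caused by the random design. In \eqref{chain}, the sample second moment matrix of $(z_0,\dots,z_k)$ tends to the identity. Hence $n^{-1}\sum_i(X_i'u)^2=\{1+o_p(1)\}\|u\|_\Sigma^2$ uniformly in $u$. Up to a factor $1+o(1)$, the bound thus holds for the in-sample loss on average over designs, and so for some deterministic design.

Proposition \ref{bounded} shows that, when $D/n\to\infty$, an estimate confined to a fixed ball is asymptotically no better than zero in some model. Good estimates in this range must be far from $\beta$ in Euclidean norm, so they cannot be found as a root of a score near the true slope.

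\section{Examples}

In Settings 1 and 2, the eigenvalues are the first $p_n$ terms of a fixed sequence with $\lambda_1\le1$.

\emph{Setting 1.} Suppose $\sum_l\lambda_l<\infty$, so that the error has square integrable paths. This covers the Brownian bridge and squared exponential covariances. Theorem \ref{rate} gives $R_n\asymp n^{-1/2}$ for both responses and every $p_n$.

\emph{Setting 2.} For rougher errors, such as white noise, $\sum_l\lambda_l=\infty$, although the coefficients of $W$ remain well defined. If $\sum_l\lambda_l^2<\infty$, then $\Lambda_d\le\sqrt{dD}$ gives $R_n=O(n^{-2/5})$. The exponent cannot be improved, because $\lambda_l=l^{-a}$ with $1/2<a<1$ and $p_n\ge\sqrt n$ gives
\[
R_n\asymp n^{-1/(3-a)}.
\]
If $\sum_l\lambda_l^2=\infty$, then $D/n^2\to\infty$ when $p_n$ grows fast enough. Consistency then fails for both responses, and $R_n\to1/9$ for a Gaussian response with $m\ge2$. Thus the Frobenius condition of Jadhav \& Ma is necessary and sufficient for $R_n\to0$ to hold at every truncation level.

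\emph{Setting 3.} Let $\Omega=I$ and $p_n=\lfloor n^\gamma\rfloor$, so that $D=p_n$. Table 1 collects the conclusions.

\begin{table}[h]
\centering
\caption{Minimax risk in Setting 3 for a Gaussian response and $m\ge4$.}
\medskip
\begin{tabular}{ll}\hline
$\gamma$ & $R_n$\\ \hline
$0\le\gamma\le1/3$ & of order $\sqrt{p_n/n}$\\
$1/3<\gamma<1$ & of order $\sqrt{p_n/n}$, up to a factor $(\log n)^3$\\
$\gamma=1$ & tends to $0$, no faster than $(\log n)^{-3}$\\
$1<\gamma\le4/3$ & bounded away from $0$\\
$4/3<\gamma<3/2$ & tends to $1/49$\\
$3/2<\gamma<2$ & tends to $1/25$\\
$\gamma>2$ & tends to $1/9$\\ \hline
\end{tabular}
\end{table}

\subsection{Replicated measurements}

Suppose each subject has $r_n\ge2$ replicates $W^{(1)},\dots,W^{(r_n)}$ with independent errors. Their mean and $Y$ are sufficient, and the mean has error covariance $\Omega/r_n$. By Theorems \ref{threshold} and \ref{steps}, uniform consistency is possible exactly when $r_n\ge\sqrt D\,n^{-1/2-o(1)}$. Once $J$ or $k$ is chosen, the estimates in those theorems use the error covariance only to simulate $U^*$. The contrast $(W^{(1)}-W^{(2)})/\sqrt{2r_n}$ has the required law and is independent of $X$, $Y$ and the mean. With replicates, these estimates therefore need no estimate of $\Omega$.

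\section{Conclusion}

For bounded slopes and covariates, and a known Gaussian error law with eigenvalues at most one, the Frobenius norm of the error covariance decides whether a slope can be estimated consistently in prediction loss. The threshold is the same for binary and Gaussian responses, and no separate restriction on the number of coefficients is needed. Three questions remain. The bounds in Theorem \ref{rate} differ by a power of $\log n$ when $\sqrt{D/n}$ dominates. We have not found the limit of the risk at the jump points $D\asymp n^{1+1/k}$. For a binary response beyond the threshold, we have shown that the risk does not vanish but have not found its limit.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Abbe, E. and Boix-Adser\`a, E. (2020). An information-percolation bound for spin synchronization on general graphs. {\it Ann. Appl. Probab.} {\bf 30}, 1066--1090.
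\item Beck, A. and Teboulle, M. (2009). A fast iterative shrinkage-thresholding algorithm for linear inverse problems. {\it SIAM J. Imaging Sci.} {\bf 2}, 183--202.
\item Cardot, H., Crambes, C., Kneip, A. and Sarda, P. (2007). Smoothing splines estimators in functional linear regression with errors-in-variables. {\it Comput. Statist. Data Anal.} {\bf 51}, 4832--4848.
\item Carroll, R. J., Ruppert, D., Stefanski, L. A. and Crainiceanu, C. M. (2006). {\it Measurement Error in Nonlinear Models}, 2nd ed. Chapman \& Hall/CRC.
\item Cesa-Bianchi, N., Shalev-Shwartz, S. and Shamir, O. (2011). Online learning of noisy data. {\it IEEE Trans. Inform. Theory} {\bf 57}, 7907--7931.
\item Chakraborty, A. and Panaretos, V. M. (2017). Regression with genuinely functional errors-in-covariates. arXiv:1712.04290.
\item Dang, H., Patil, P. and Rinaldo, A. (2026). High-dimensional prediction with covariate measurement error: minimax rates and spectral instance optimality. arXiv:2612.42617.
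\item Jadhav, S. and Ma, S. (2018). Functional measurement error in functional regression. arXiv:1809.06464.
\item Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.
\item Loh, P.-L. and Wainwright, M. J. (2012). High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. {\it Ann. Statist.} {\bf 40}, 1637--1664.
\item Nemirovsky, A. S. (1992). Information-based complexity of linear operator equations. {\it J. Complexity} {\bf 8}, 153--175.
\item Polyanskiy, Y. and Wu, Y. (2020). Application of the information-percolation method to reconstruction problems on graphs. {\it Math. Stat. Learn.} {\bf 2}, 1--24.
\item Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. {\it Comm. Statist. Theory Methods} {\bf 18}, 4335--4358.
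\item Stefanski, L. A. and Carroll, R. J. (1987). Conditional scores and optimal scores for generalized linear measurement-error models. {\it Biometrika} {\bf 74}, 703--716.
\item Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. {\it Bernoulli} {\bf 24}, 3683--3710.
\end{list}}

\section{Appendix}

\subsection{Appendix A: Lower bounds}

For densities $f,g$, let $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$ and $\Delta(f,g)=\int(f-g)^2/(f+g)$. Then $H^2\le\Delta\le2H^2$, the total variation distance is at most $H$, and $H^2$ is subadditive over products. For $N(\nu,1)$ and $N(-\nu,1)$ we have $H^2=2(1-e^{-\nu^2/2})\le\nu^2$.

\begin{proposition}\label{compare}
In a model where $X$ is a linear function of independent uniform signs, $L(b)\ge c\min(1,\|b-\beta\|_\Sigma^2)$ for either response.
\end{proposition}

\begin{proof}
Only the binary case needs proof. The variable $V=X'(b-\beta)$ satisfies $EV^4\le3(EV^2)^2$. The Paley--Zygmund inequality gives $P(V^2\ge EV^2/2)\ge1/12$. Since $|X'\beta|\le\sqrt m$, we also have $|F(X'\beta+V)-F(X'\beta)|\ge c\min(1,|V|)$.
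\end{proof}

\begin{proposition}\label{cube}
For either response, $R_n\ge c\sqrt{\lambda_1}/d_n$.
\end{proposition}

\begin{proof}
We use Assouad's method. Let $d=d_n+1$, $q=\min(d,p)$ and $\theta=\sqrt{\lambda_1}/(8d)$. Take
\[
X=\sqrt\theta\sum_{l\le q}z_le_l,\qquad \beta=\sum_{l\le q}\omega_l\sqrt{\lambda_l/\Lambda_d}\,e_l,
\]
where the $z_l$ are independent uniform signs, and put the uniform prior on $\omega\in\{\pm1\}^q$. Both assumptions hold.

Fix $l$, and reveal $\omega_j$ and $z_j$ for all $j\ne l$. The only informative part of an observation is then $(W_l,Y)$. Let $g_\pm$ be the density of $W_l$ given $z_l=\pm1$, and $f_\pm$ that of $Y$ given $\omega_lz_l=\pm1$. Under $\omega_l=\pm1$, the pair has density $p_\pm=(g_+f_\pm+g_-f_\mp)/2$. Both $p_+-p_-$ and $p_++p_-$ factor, so
\[
H^2(p_+,p_-)\le\tfrac12\Delta(g_+,g_-)\Delta(f_+,f_-)\le2H^2(g_+,g_-)H^2(f_+,f_-).
\]
Here $H^2(g_+,g_-)\le\theta/\lambda_l$. The Fisher information of $Y$ for $X'\beta$ is at most one, so $H^2(f_+,f_-)\le\theta\beta_l^2$. As $n<d^2(1+\Lambda_d)$, the squared Hellinger distance for the whole sample is at most
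\[
\frac{2n\theta^2}{\Lambda_d}\le\frac{\lambda_1(1+\Lambda_d)}{32\Lambda_d}\le\frac1{16}.
\]
Every guess of $\omega_l$ is therefore wrong with probability at least $3/8$.

It follows that $B=\sum_l\beta_l^2\,1\{\hat\beta_l\beta_l\le0\}$, which lies in $[0,1]$, has mean at least $3/8$. Hence $P(B\ge1/8)\ge2/7>\epsilon$. Since $\|\hat\beta-\beta\|_\Sigma^2\ge\theta B$, Proposition \ref{compare} finishes the proof.
\end{proof}

The next result is the information-percolation bound of Polyanskiy \& Wu (2020), specialized to Gaussian noise. We include their argument for completeness.

\begin{proposition}\label{perc}
Let the vertices of a finite graph carry independent uniform signs $\sigma_a$. The signs on a set $\mathcal S$ of vertices are observed. For each edge $ab$ one also observes $\nu_{ab}\sigma_a\sigma_b$ plus independent standard normal noise, where $\nu_{ab}=\infty$ means that $\sigma_a\sigma_b$ is seen exactly. Keep each edge independently with probability $\min(1,\nu_{ab}^2)$, and let $\pi_o$ be the probability that kept edges join a vertex $o$ to $\mathcal S$. Then every guess of $\sigma_o$ is wrong with probability at least $1/2-\sqrt{\pi_o/2}$.
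\end{proposition}

\begin{proof}
Let $\phi_\pm$ be the $N(\pm\nu,1)$ densities and $f_u=u\phi_++(1-u)\phi_-$. By the Cauchy--Schwarz inequality, $f_u\ge u(1-u)(\sqrt{\phi_+}+\sqrt{\phi_-})^2$. For $u,w\in(0,1)$, therefore,
\[
\frac{\partial^2}{\partial u^2}\mathrm{KL}(f_u\|f_w)=\int\frac{(\phi_+-\phi_-)^2}{f_u}\le\frac{\nu^2}{u(1-u)}.
\]
The divergence between Bernoulli laws with parameters $u$ and $w$ has second derivative $1/\{u(1-u)\}$. Both divergences vanish, with their first derivatives, at $u=w$. Together with the data processing inequality, this shows that $\mathrm{KL}(f_u\|f_w)$ is at most $\min(1,\nu^2)$ times the Bernoulli divergence. The bound extends to $u\in\{0,1\}$ by continuity.

Let $G$ be the observation on an edge $ab$, and let $O$ denote all other observations. Applying the bound conditionally on $O$ gives, for mutual information,
\[
I(\sigma_o;G\mid O)\le\min(1,\nu_{ab}^2)\,I(\sigma_o;\sigma_a\sigma_b\mid O).
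\]
The right side is the conditional information in an observation that shows $\sigma_a\sigma_b$ if the edge is kept and nothing otherwise. By the chain rule, replacing $G$ with that observation does not decrease the total information about $\sigma_o$.

Make this replacement on each edge in turn. If $o$ is not joined to $\mathcal S$, reversing all signs in its component leaves the new observations unchanged, so $\sigma_o$ is conditionally uniform. The total information is thus at most $\pi_o\log2\le\pi_o$. Pinsker's inequality, applied to the joint law of $\sigma_o$ and the original observations and to the product of its marginals, gives the claim.
\end{proof}

\begin{proposition}\label{hidden}
Let $k\ge1$, $0<\theta\le\min\{1,m/(k+1)\}$, $D\ge2(k+1)$ and $\rho=8kn\theta^2/D\le1/2$. For either response and every estimate $\hat\beta$, there is a model of the form \eqref{chain} in which
\[
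P\left\{\|\hat\beta-\beta\|_\Sigma^2\ge\frac\theta{(2k+1)^2}\right\}\ge\frac12-\sqrt{n\rho^k}.
\]
\end{proposition}

\begin{proof}
\emph{The prior.} Choose disjoint blocks $I_1,\dots,I_k\subset\{2,\dots,p\}$ with $D_j=\sum_{l\in I_j}\lambda_l^2\ge D/(2k)$. Filling them one after another is possible, because each overshoots by at most one and $k\{D/(2k)+1\}\le D-1$. With independent uniform signs $s$ and $\xi_l$, put
\[
v_j=D_j^{-1/2}\sum_{l\in I_j}\xi_l\lambda_le_l\quad(j\le k),\qquad v_{k+1}=se_1.
\]
These vectors are always orthonormal. In \eqref{chain} we then have
\[
\|\beta\|=1,\qquad\beta_1=\frac s{\sqrt{2k+1}},\qquad X'\beta=\sqrt{\frac\theta{2k+1}}\,z_0.
\]

\emph{The loss.} For $u\in\mathbb R^p$ and $x_j=v_j'u$, collecting the coefficients of $z_0,\dots,z_k$ in $X'u$ gives
\begin{equation}\label{form}
\|u\|_\Sigma^2=\frac\theta4\Big\{2x_1^2+\sum_{j=1}^{k-1}(x_{j+1}-x_j)^2+(\sqrt2x_{k+1}-x_k)^2\Big\}.
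\end{equation}
The inequality $(a-b)^2\le2a^2+2b^2$ yields $\Sigma\preceq\theta I$. As $X=Az$ for a matrix $A$ with $AA'=\Sigma$, we get $\|X\|^2\le\theta(k+1)\le m$. Both assumptions therefore hold.

Next, $\sqrt2x_{k+1}$ is the sum of $x_1$ and the $k$ differences in \eqref{form}. By the Cauchy--Schwarz inequality, $2x_{k+1}^2$ is at most $k+1/2$ times the expression in braces. Hence
\[
\|u\|_\Sigma^2\ge\frac{\theta u_1^2}{2k+1}.
\]
If the sign of $\hat\beta_1$ is not $s$, it follows that $\|\hat\beta-\beta\|_\Sigma^2\ge\theta/(2k+1)^2$. It remains to show that $s$ is hard to guess.

\emph{A more informative experiment.} Let $z_{i0},\dots,z_{ik}$ be the signs of subject $i$. Form a graph with vertices $s$, $\xi_l$ and $z_{ij}$, and let $\mathcal S=\{z_{i0}:i\le n\}$. Join $s$ to each $z_{ik}$ with $\nu=\infty$. For $l\in I_j$ and each $i$, join $\xi_l$ to $z_{i,j-1}$ and to $z_{ij}$, with
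\[
\nu=a_j\sqrt{2\theta\lambda_l/D_j}\qquad\text{and}\qquad\nu=\tfrac12\sqrt{2\theta\lambda_l/D_j},
\]
respectively. Both values satisfy $\nu^2\le\theta\lambda_l/D_j$.

The regression data can be generated from the observations of Proposition \ref{perc}. For $l\in I_j$, take $W_{il}$ to be $\sqrt{\lambda_l/2}$ times the difference of the two edge observations. Generate $W_{i1}$ from $sz_{ik}$, and $Y_i$ from $z_{i0}$. All remaining coordinates are pure noise. Conditionally on all the signs, this reproduces the law of the data.

\emph{Counting paths.} A self-avoiding path from $s$ to $\mathcal S$ first moves to one of the $n$ vertices $z_{ik}$. It then makes double steps of the form $z\to\xi\to z$. At least $k$ are needed, since each changes the second index of $z$ by at most one. A vertex $z_{ij}$ is adjacent to at most two blocks, and each $\xi_l$ has $2n$ neighbours. The products of the two edge probabilities, summed over all double steps from a given vertex, are thus at most
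\[
4n\max_j\sum_{l\in I_j}\Big(\frac{\theta\lambda_l}{D_j}\Big)^2=\frac{4n\theta^2}{\min_jD_j}\le\rho.
\]
A union bound gives $\pi_s\le n\sum_{t\ge k}\rho^t\le2n\rho^k$. By Proposition \ref{perc}, the stated inequality holds on average over the prior, and hence in some model.
\end{proof}

\begin{proposition}\label{bounded}
Suppose $\|\hat\beta\|^2\le B_n$ always, where $B_nn/D\to0$. For either response, there is a sequence of models in which $L(\hat\beta)$ tends in probability to $L(0)=\{\mu(1)-\mu(0)\}^2$.
\end{proposition}

\begin{proof}
Let $\beta=D^{-1/2}\sum_l\xi_l\lambda_le_l$ and $X_i=z_i\beta$, with independent uniform signs $\xi_l,z_i$. Given the data and the $z_i$, the $\xi_l$ are independent. Each is seen in Gaussian noise with $\nu^2=n\lambda_l/D$, so its conditional mean has second moment $\Delta(\phi_+,\phi_-)/2\le n/D$. The conditional mean of $\beta$ thus has expected squared norm at most $n/D$, and its conditional covariance is at most $I/D$. Hence $E(\hat\beta'\beta)^2\le B_n(n+1)/D\to0$ on average over $\xi$, and so for some sequence of choices of $\xi$. Finally, $L(b)=\{\mu(1)-\mu(b'\beta)\}^2$ by symmetry.
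\end{proof}

\subsection{Appendix B: Upper bounds}

Write $\Gamma=\Sigma+\Omega\preceq2I$, and decompose the score as $\psi(b)=rX+\zeta$ with $\zeta=rU+\kappa\Omega b$.

\begin{proposition}\label{score}
For either response there is a smooth function $h(t,t_0)$, with $h(t_0,t_0)=0$ and $0<\partial h/\partial t\le1$, such that whenever $\|b\|_\Gamma\le\tau$,
\[
E(r\mid X)=-h(X'b,X'\beta),\qquad E\zeta=0,\qquad E\|rX\|^2\le C,\qquad E(\zeta\zeta')\preceq C\Omega.
\]
\end{proposition}

\begin{proof}
For a Gaussian response take $h=t-t_0$. We have $E(rU)=-\Omega b$, $E(Y-X'b)^2\le C$ and $Er^2\le C$. For every vector $a$, independence and Gaussian fourth moments give
\[
E\{r^2(a'U)^2\}\le\{2E(Y-X'b)^2+6b'\Omega b\}\,a'\Omega a\le Ca'\Omega a.
\]
Since $(a'\Omega b)^2\le\tau^2a'\Omega a$, all claims follow.

For a binary response, $|r|\le1$ and $|\kappa|\le1$ give the two moment bounds. Gaussian integration by parts gives $E(rU\mid X,Y)=-E(\kappa\mid X,Y)\,\Omega b$, so $E\zeta=0$. Given $(X,Y)$, the variable $S$ is normal with mean $X'b+(Y-\frac12)\tau^2$ and variance $\tau^2$. The first claim therefore holds with
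\[
h(t,t_0)=F(-t_0)G(t)-F(t_0)G(-t),\qquad G(t)=EF(t-\tau^2/2+\tau Z).
\]
Clearly $0<\partial h/\partial t\le1/4$. From $F(u)=e^uF(-u)$ and a shift of the normal variable,
\[
G(t)=e^tE\{e^{\tau Z-\tau^2/2}F(-t+\tau^2/2-\tau Z)\}=e^tG(-t).
\]
Hence $h(t_0,t_0)=0$.
\end{proof}

\begin{proposition}\label{pass}
There is $c_0>0$, depending only on $m$ and $\epsilon$, such that if $d^2(1+\Lambda_d+D)\le c_0n$, then the estimate \eqref{sgd} satisfies $P\{L(\bar b)>C/d\}\le\epsilon$ in every model.
\end{proposition}

\begin{proof}
The Euclidean norm of the iterates may be large, so we first separate out the noise accumulated in the later coordinates. Let $\eta=d/n$. Let $T$ be the first $i$ with $\|b_i\|_\Gamma>\tau$, with $T=\infty$ if there is none. The indicator $\chi_i=1\{T\ge i\}$ is determined by the past $\mathcal F_{i-1}$. Let $\Pi$ project onto the first $\min(d,p)$ coordinates, and put
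\[
M_i=\eta\sum_{j\le i}\chi_j(I-\Pi)\zeta_j,\qquad g_i=b_{\min(i,T)}-\beta-M_i.
\]
By Proposition \ref{score}, $M_i$ is a martingale with $E(M_iM_i')\preceq Cn\eta^2(I-\Pi)\Omega$. The largest eigenvalue of $(I-\Pi)\Omega$ is at most $\Lambda_d/d$, and $\mathrm{tr}\,\Sigma\le m$. Therefore
\begin{equation}\label{mart}
E\|M_i\|_\Sigma^2\le Cd\Lambda_d/n,\qquad E\|M_i\|_\Omega^2\le Cd^2D/n.
\end{equation}

Define $Q(b)=E\{h(X'b,X'\beta)\,X'(b-\beta)\}$. The properties of $h$ give $Eh(X'b,X'\beta)^2\le Q(b)$. Consequently, for any fixed vector $M$,
\[
2E\{h(X'b,X'\beta)X'M\}\le Q(b)+\|M\|_\Sigma^2.
\]
Since $g_i=g_{i-1}+\eta\chi_i(r_iX_i+\Pi\zeta_i)$, expanding the square gives
\[
E(\|g_i\|^2\mid\mathcal F_{i-1})\le\|g_{i-1}\|^2-\eta\chi_iQ(b_{i-1})+A_i,
\]
where $A_i=\eta\|M_{i-1}\|_\Sigma^2+C\eta^2(1+\Lambda_d)$. By \eqref{mart}, a small enough $c_0$ ensures that $\sum_{i\le n}EA_i\le1$ and $E\|M_n\|_\Gamma^2\le1$.

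Let $V_i=\|g_i\|^2+\eta\sum_{j\le i}\chi_jQ(b_{j-1})$ and $x=3/\epsilon\ge12$. Then $V_i\ge0$, $V_0\le1$, and $V_i-\sum_{j\le i}A_j$ is a supermartingale. Stopping when $V_i$ first reaches $x$ gives $P(\max_iV_i\ge x)\le2/x$. Doob's inequality gives $P(\max_i\|M_i\|_\Gamma^2\ge x)\le1/x$. With probability at least $1-\epsilon$ neither event occurs. In that case, for all $i\le n$,
\[
\|b_{\min(i,T)}\|_\Gamma\le\sqrt2(\sqrt x+1)+\sqrt x\le3\sqrt x=\tau.
\]
Thus $T>n$, and $V_n\le x$ gives $n^{-1}\sum_iQ(b_{i-1})\le x/d$.

The function $\Phi(b)=E\int_{X'\beta}^{X'b}h(t,X'\beta)\,dt$ is convex and at most $Q(b)$, so $\Phi(\bar b)\le x/d$. For a Gaussian response, $L=2\Phi$. For a binary response, $\partial h/\partial t\ge c$ when $|t_0|\le\sqrt m$ and $|t-t_0|\le1$. Hence $\Phi(b)\ge cE\min[1,\{X'(b-\beta)\}^2]\ge cL(b)$.
\end{proof}

\begin{proposition}\label{moment}
Fix $q\ge0$. Let $\hat u_1,\dots,\hat u_q$ be independent $(u,\delta)$-estimates with $\|u\|\le3$ and $\delta\le1$, independent of the batch $B$ and of its simulated noise. Then \eqref{poly} is a $(w,\delta')$-estimate, where
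\[
w=E\{X(X'u)^q\},\qquad\delta'=C\left\{\delta+\frac{(1+\delta D)^q}N\right\}.
\]
\end{proposition}

\begin{proof}
The law of $U+\sqrt{-1}\,U^*$ is unchanged on multiplication by any complex number of modulus one. Every homogeneous polynomial of positive degree in its coordinates therefore has mean zero, and $E\{f(\widetilde W)\mid X\}=f(X)$ for every polynomial $f$. Given the $\hat u_j$, the mean of $\hat w$ is thus $\bar w=E_X(X\prod_jX'\hat u_j)$. By independence, $E\bar w=w$.

For fixed $x$ with $\|x\|^2\le m$, we have $\mathrm{Var}(x'\hat u_j)\le2m\delta$. Jensen's inequality and independence give
\begin{equation}\label{v1}
\mathrm{tr}\,\mathrm{Cov}(\bar w)\le mE\big[\{(X'u)^2+2m\delta\}^q-(X'u)^{2q}\big]\le C\delta.
\end{equation}

Let $a$ be a real vector. H\"older's inequality and Gaussian moment bounds, applied conditionally on $X$, give
\[
\mathrm{Var}(a'\hat w\mid\hat u_1,\dots,\hat u_q)\le\frac CN\,E_X\Big[\{(a'X)^2+\|a\|_\Omega^2\}\prod_{j=1}^q\{(X'\hat u_j)^2+\|\hat u_j\|_\Omega^2\}\Big].
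\]
Now $E\|\hat u_j\|_\Omega^2\le\|u\|^2+\delta\,\mathrm{tr}\{\Omega(\Omega+A)\}\le9+\delta(D+1)$. For fixed $X$, the factors in the product are therefore independent with means at most $C(1+\delta D)$. Consequently
\begin{equation}\label{v2}
E\,\mathrm{Cov}(\hat w\mid\hat u_1,\dots,\hat u_q)\preceq\frac{C(1+\delta D)^q}N(\Sigma+\Omega).
\end{equation}
The covariance of $\hat w$ is the sum of $\mathrm{Cov}(\bar w)$ and the left side of \eqref{v2}. Since $\mathrm{tr}\,\Sigma\le m$, the result follows from \eqref{v1} and \eqref{v2}.
\end{proof}

\end{document}
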